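# Exact Rates of Wrong Agreement in Cooperative Hypothesis Testing by Two Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observers test a binary hypothesis and exchange decisions until they agree. For conditionally independent observations, Raghavan and Baras proved that the optimal rate of decay of the probability of wrong agreement is at least the centralized rate $R_c^*$. They left open the rate for their two algorithms in which each observer revises its decision using the decision history of the other. We determine that rate under the same independence hypothesis. With constant thresholds it is given by a one-dimensional minimization and is strictly smaller than the rate without revision. It lies between $\frac45R_c^*$ and $(4-2\sqrt2)R_c^*$, and both constants are best possible. With optimized thresholds it equals the smaller of the two Kullback–Leibler divergences. We also show that the original inequality is always strict. For dependent observations we find the exact rate of one of the two algorithms, and the optimal rates over all consistent local rules, with and without revision. The optimal rate without revision is the value of a bottleneck path problem.

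## I. Introduction

### A. Motivation

Two observers that act only when they agree make a mistake only when both are wrong. A wrong agreement can therefore be rarer than an error of a central coordinator who sees all the data but must always decide. The observers can reach agreement sooner by revising their decisions in the light of what they hear from each other. Revision also couples their mistakes. This paper measures the effect of that coupling on the exponential scale.

### B. Literature Survey

Raghavan and Baras [1] study four algorithms for this problem. Algorithm-1 is centralized. In Algorithm-2 the observers compare local likelihood ratio decisions. In Algorithms 3 and 4 they also compare revised decisions. The main theorem of [1] states that, under conditional independence, the optimal rate $R_d^*$ of wrong agreement in Algorithm-2 satisfies $R_d^*\ge R_c^*$. The rates of Algorithms 3 and 4 are posed there as an open problem, because a decision history is not a function of the type of the observations. Retesting until consensus was studied earlier by Swaszek and Willett [2].

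Harel, Mossel, Strack and Tamuz [3] apply large deviations to Bayesian agents who observe each other's actions; see [4], [5] for recent work. The idea that a long run of equal actions carries evidence proportional to its length appears in [3]. These works concern the learning rate of an individual agent and long runs of common wrong actions. Here we need the probability that two revised decisions, each based on an unrevised history, are wrong at the same time.

For dependent observations, the closest results concern testing with zero-rate communication. Han [6] and Shalaby and Papamarcou [7] found the Stein exponent. The trade-off between the two error exponents is treated in [8], [9]. Escamilla, Wigger and Zaidi [10] consider two detectors that optimize exponents under opposite hypotheses, and describe optimal one-bit messages by partitions of types. These papers measure the errors of individual detectors rather than wrong agreement.

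### C. Problem Description

We keep the model and the algorithms of [1], and take the distributions produced by the learning phase to be exact. We ask for the rates of the revised decisions, for their sharp comparison with $R_c^*$, and for what replaces the theorem of [1] when the observations are dependent.

## II. Problem Formulation and Contributions

### A. Problem Set Up

1. The hypothesis $H\in\{0,1\}$ has a positive prior. Given $H=h$, the pairs $(Y_k,Z_k)$ are i.i.d. with law $f_h$ on a finite set $S_1\times S_2$. We write $\mathbb P_h$ for this conditional law. Observer 1 sees the $Y_k$ and Observer 2 sees the $Z_k$.
2. The laws $f_0,f_1$ are strictly positive. (In [1], finiteness of a divergence is assumed instead.) Their marginals satisfy $f_0^i\ne f_1^i$ for $i=1,2$.
3. Condition (CI) means that $f_h(y,z)=f_h^1(y)f_h^2(z)$ for $h=0,1$. It is assumed only where stated.
4. Logarithms are natural, and $j$ always denotes the observer other than $i$.

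Let $\ell_i=\log(f_1^i/f_0^i)$, and let $L_n^i$ be the sum of $\ell_i$ over the first $n$ observations of Observer $i$. With $\mathbb D$ denoting Kullback–Leibler divergence, put

$$K_h=\mathbb D(f_h\|f_{1-h}),\qquad K_h^i=\mathbb D(f_h^i\|f_{1-h}^i),$$

$$\Lambda_h^i(s)=\log\sum (f_h^i)^{1-s}(f_{1-h}^i)^s,\qquad J_h^i(x)=\sup_{s\ge0}\{sx-\Lambda_h^i(s)\}.$$

The Chernoff information of Observer $i$ is $C_i=J_0^i(0)=J_1^i(0)>0$. The properties of $J_h^i$ that we use are listed in Appendix A.

### B. Problems

For a pair of decision sequences $X=(X_n^1,X_n^2)$, let

$$\rho_n(X)=\mathbb P(X_n^1=X_n^2\ne H).$$

The *rate* of $X$ is $\liminf_n-\frac1n\log\rho_n(X)$. As in [1], this probability is evaluated at a fixed time, without earlier stopping. Corollary IV.4 treats stopping.

We call $X$ *consistent* if $\mathbb P(X_n^i\ne H)\to0$ for both $i$. Some such restriction is needed when optimizing, since observers who never agree have $\rho_n=0$.

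**Problem 1.** Find the rate of the revised decisions for given thresholds, and compare it with $R_c^*$.

**Problem 2.** Find the optimal rates of consistent decisions, with and without revision.

### C. Contributions and Key Ideas

The main result is Theorem IV.3. Under (CI) it gives the rates of all the algorithms, with constant and with optimized thresholds, and the sharp constants $4/5$ and $4-2\sqrt2$. Theorem IV.2 gives the rate of Algorithm-4 for all admissible thresholds without (CI). Theorem IV.5 solves Problem 2 over all local rules without (CI). One case is not solved here: Algorithm-3 with dependent observations and prescribed threshold rules for the first decisions.

There are two main ideas.

- Up to a factor $e^{o(n)}$, the likelihood ratio of a decision history depends only on the current decision and on how long it has been held. Wrong agreement thus becomes an event about the path of a planar random walk.
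- Without revision, a pair of local rules with a given rate corresponds to a cut in a directed graph whose vertices are marginal distributions. The best cut is determined by a bottleneck path.

## III. Algorithms

We recall the testing phases of [1] in logarithmic form.

### A. Algorithm-1: Centralized Test

A coordinator sees both sequences. By Chernoff's theorem [11], its optimal error rate is

$$R_c^*=-\min_{0\le s\le1}\log\sum f_0^{1-s}f_1^s .$$

Under (CI), $R_c^*=\max_{0\le s\le 1}[-\Lambda_h^1(s)-\Lambda_h^2(s)]$ for either $h$.

### B. Algorithm-2: Exchange of Local Decisions

Observer $i$ sends its first decision

$$D_n^i=\mathbf 1\{L_n^i\ge nt_i+b_i\}.$$

The observers stop when $D_n^1=D_n^2$. The slope $t_i$ is *admissible* if $-K_0^i<t_i<K_1^i$. The two error exponents of this local test are then

$$e_0^i=J_0^i(t_i)>0,\qquad e_1^i=J_1^i(-t_i)=e_0^i-t_i>0 .$$

### C. Algorithm-3 and Algorithm-4: Exchange of Revised Decisions

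Let $G_n^i$ be the log-likelihood ratio of the history $(D_1^i,\dots,D_n^i)$, that is,

$$\log\frac{\mathbb P_1(D_1^i=d_1,\dots,D_n^i=d_n)}{\mathbb P_0(D_1^i=d_1,\dots,D_n^i=d_n)}$$

evaluated at the observed history. The accuracy messages $\beta_1^i,\dots,\beta_n^i$ of [1] have product $e^{-G_n^i}$. The revised decision in Algorithm-4 is therefore

$$O_n^i=\mathbf 1\{L_n^i+G_n^j\ge nu_i+b_i'\}. \tag{1}$$

Algorithm-3 replaces $L_n^i+G_n^j$ by the joint log-likelihood ratio of the observations of Observer $i$ and the history of Observer $j$. Under (CI) the two algorithms coincide. In both, the observers stop if $D_n^1=D_n^2$, and otherwise stop if $O_n^1=O_n^2$.

The thresholds in (1) are *admissible* if $t_1,t_2$ are admissible and

$$-K_0^i-e_1^j<u_i<K_1^i+e_0^j,\qquad i=1,2. \tag{2}$$

They are *constant* if all $t_i$ and $u_i$ vanish. Bayes tests with fixed priors and costs have constant thresholds, and constant thresholds are admissible.

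We use the following notation for the rates.

| | Constant thresholds | Supremum over admissible thresholds | Supremum over all consistent rules |
|---|---|---|---|
| First decisions $D$ | $R_2$ | $R_2^*$ | $\hat R_2$ |
| Revised decisions $O$ | $R_3$ | $R_3^*$ | $\hat R_3$ |

The first two columns are used under (CI). In the last column, $D_n^i$ is any function of the first $n$ observations of Observer $i$, and $O_n^i$ is any function of these and of $D_1^j,\dots,D_n^j$. Both $D$ and $O$ must be consistent. The optimization in [1] is not restricted to admissible thresholds, so $R_d^*\ge R_2^*$.

## IV. Analysis of the Algorithms

### A. Algorithm-4: The Information in a Decision History

Let $N_n^i\in\{1,\dots,n\}$ be the length of the final run of equal decisions in $D_1^i,\dots,D_n^i$. The following lemma is a large deviations analogue of Azéma's description of Brownian motion given its signs [12].

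**Lemma IV.1.** *If $t_i$ is admissible, then, uniformly over all histories of positive probability,*

$$G_n^i=nt_i+o(n)+\begin{cases}e_1^iN_n^i,& D_n^i=1,\\ -e_0^iN_n^i,& D_n^i=0.\end{cases}$$

*Proof.* Drop the index $i$. Fix a history $d_1,\dots,d_n$ whose final run begins at time $m$, and put $k=n-m=N_n-1$. Let $U=\{D_1=d_1,\dots,D_m=d_m\}$. Either $m=1$ or the threshold is crossed at time $m$. Hence on $U$

$$|L_m-mt-b|\le c:=|b|+\max|\ell-t|,$$

and so

$$\mathbb P_1(U)=\mathbb E_0[e^{L_m};U]=e^{mt+O(1)}\,\mathbb P_0(U).$$

Under each hypothesis the walk $V_l=L_{m+l}-L_m-lt$ is independent of $U$.

Suppose $d_n=1$. The event that the whole history occurs contains $U\cap\{V_l\ge0\text{ for all }l\le k\}$ and is contained in $U\cap\{V_k\ge-c\}$. Under $\mathbb P_1$ the walk has positive drift, so it stays nonnegative forever with positive probability.

Any $k\ge1$ increments with nonnegative sum have a cyclic shift whose partial sums are all nonnegative: start just after a minimal partial sum. Therefore

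$$\mathbb P_0(V_l\ge0\text{ for all }l\le k)\ge k^{-1}\mathbb P_0(V_k\ge0).$$

By Cramér's theorem, this lower bound and $\mathbb P_0(V_k\ge -c)$ are both $e^{-ke_0+o(k)}$. Thus $G_n=mt+ke_0+o(n)=nt+ke_1+o(n)$. The error is bounded in terms of $k$ alone, which gives uniformity.

If $d_n=0$, reverse the inequalities and exchange the hypotheses. This gives $G_n=mt-ke_1+o(n)=nt-ke_0+o(n)$. ∎

Almost surely $D_n^j=H$ for all large $n$. Hence $(L_n^i+G_n^j)/n$ tends to the left endpoint in (2) under $\mathbb P_0$, and to the right endpoint under $\mathbb P_1$. Admissible thresholds therefore give consistent decisions.

### B. Algorithm-4: Rate of Wrong Agreement

Let $x:[0,1]\to\mathbb R$ be continuous with $x(0)=0$. Define $g_i(x)$ as the largest of the following numbers, where $a$ ranges over $[0,1]$:

$$e_1^ia\quad\text{if } x\ge0 \text{ on }[1-a,1];\qquad\qquad -e_0^ia\quad\text{if }x(1-a)\ge0. \tag{3}$$

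If $x(1)\ge0$, the largest is of the first kind. Otherwise it is of the second kind and is negative.

For a planar path $w=(w_1,w_2)$ with $w(0)=0$, put

$$\Phi_i(w)=w_i(1)+g_j(w_j),\qquad v_i=u_i-t_1-t_2 .$$

Let $I$ be the Cramér transform of $(\ell_1(Y)-t_1,\ell_2(Z)-t_2)$ under $f_0$. The *cost* of $w$ is $\mathcal I(w)=\int_0^1I(\dot w(\theta))\,d\theta$ if $w$ is absolutely continuous, and $\infty$ otherwise.

**Theorem IV.2.** *For Algorithm-4 with admissible thresholds, and without assuming (CI),*

$$\lim_{n\to\infty}-\frac1n\log\mathbb P_0(O_n^1=O_n^2=1)=\min\{\mathcal I(w):\Phi_1(w)\ge v_1,\ \Phi_2(w)\ge v_2\}. \tag{4}$$

*The minimum is attained by a path with at most three linear pieces. The exponent of $\mathbb P_1(O_n^1=O_n^2=0)$ is obtained by exchanging $f_0$ and $f_1$ and replacing $(t,u)$ by $(-t,-u)$. The rate of $O$ is the smaller of the two exponents. Under (CI) the same holds for Algorithm-3.*

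The proof is in Appendix B.

### C. Algorithm-1 Vs Algorithms 2, 3 and 4: Comparison of Error Rates

For $0<a\le1$ define

$$F_h^i(a)=J_h^i(aC_j)+(1-a)C_j+aJ_h^j(-C_i/a).$$

**Theorem IV.3.** *Assume (CI).*

*(i) The rates satisfy*

$$R_c^*\ \le\ R_2=C_1+C_2\ <\ R_2^*\ <\ R_3^*=\min(K_0,K_1). \tag{5}$$

*No consistent pair of decisions, even with access to all observations, has a rate above $R_3^*$.*

*(ii) For all constant thresholds, the rate of Algorithms 3 and 4 exists as a limit and equals*

$$R_3=\min_{h\in\{0,1\},\ i\in\{1,2\}}\ \inf_{0<a\le1}F_h^i(a). \tag{6}$$

*Moreover $R_3<R_2$.*

*(iii) We have*

$$\tfrac45\,R_c^*\ \le\ R_3\ \le\ (4-2\sqrt2)\,R_c^* . \tag{7}$$

*Neither constant can be improved, even for alphabets with at most three letters.*

The proof is in Appendices C–F. The statements about Algorithm-2 in (5) are elementary. They show that the inequality $R_d^*\ge R_c^*$ of [1] is always strict, so the corollary drawn there from strictness holds unconditionally in our setting.

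If $\Lambda_0^1$ and $\Lambda_0^2$ have the same minimizer, as they do for identical observers, then $R_c^*=R_2$ and hence $R_3<R_c^*$. In that case a wrong agreement of the revised Bayes decisions is exponentially more likely than an error of the coordinator.

**Corollary IV.4.** *Assume (CI) and constant thresholds. Let the observers exchange messages at every iteration, but apply the stopping rule only from iteration $n$ on. Let $\tau_n$ be the stopping time. Then $\mathbb E\tau_n-n\to0$. The consensus is wrong with probability $e^{-nR_2+o(n)}$ in Algorithm-2, and with probability $e^{-nR_3+o(n)}$ in Algorithms 3 and 4.*

*Proof.* By Chernoff's bound, $\mathbb E\tau_n-n\le\sum_{k\ge n}\mathbb P(D_k^1\ne D_k^2)\to0$.

Let $\varepsilon_k$ be the probability that the stopping rule, applied at time $k$, returns a wrong consensus. The error probability lies between $\varepsilon_n$ and $\sum_{k\ge n}\varepsilon_k$, so it suffices to find the exponent of $\varepsilon_k$. In Algorithm-2, $\varepsilon_k=\rho_k(D)$. In Algorithms 3 and 4,

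$$\rho_k(O)-\mathbb P(D_k^1=D_k^2=H,\ O_k^1=O_k^2\ne H)\le\varepsilon_k\le\rho_k(O)+\rho_k(D).$$

On the subtracted event with $H=0$, Lemma IV.1 gives $G_k^j\le o(k)$, and so $L_k^i\ge-o(k)$ for both $i$. This has probability at most $e^{-kR_2+o(k)}$. The case $H=1$ is symmetric. Since $R_3<R_2$, we get $\varepsilon_k=e^{-kR_3+o(k)}$. ∎

### D. Algorithm-2 and Algorithm-3: Optimal Rates for Dependent Observations

For distributions $p$ on $S_1$ and $q$ on $S_2$, let

$$E_h(p,q)=\min\{\mathbb D(Q\|f_h):Q\text{ has marginals }p,q\}.$$

Form a directed bipartite graph whose vertices are all such $p$ and all such $q$. Give the arc $p\to q$ the weight $E_0(p,q)$, and the arc $q\to p$ the weight $E_1(p,q)$. The *sources* are $f_1^1$ and $f_0^2$. The *sinks* are $f_0^1$ and $f_1^2$. A *chain* is a finite directed walk from a source to a sink.

**Theorem IV.5.** *Without assuming (CI),*

$$\hat R_2=\inf_{\text{chains}}\ \max\{\text{weights of the arcs of the chain}\}, \tag{8}$$

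$$\hat R_3=\min\{E_0(f_1^1,f_1^2),\ E_1(f_0^1,f_0^2)\}. \tag{9}$$

*The value (9) is unchanged if the revised decisions must be threshold tests on the joint likelihood ratio, as in Algorithm-3.*

The proof is in Appendix G. The right side of (9) is the right side of (8) restricted to chains with one arc. Equation (9) adapts the arguments of [6], [7], [10] to decision histories. Equation (8) combines the converse method of [7] with the bottleneck duality between paths and cuts [13].

**Corollary IV.6.**

*(a) $\hat R_2\ge R_c^*$ if and only if every chain has an arc of weight at least $R_c^*$.*

*(b) Suppose that $\log(f_1/f_0)(y,z)=\phi(y)+\psi(z)$. Then $\hat R_3=\min(K_0,K_1)>R_c^*$. If also $\mathbb E_1\phi(Y)\ge\mathbb E_0\phi(Y)$ and $\mathbb E_1\psi(Z)\ge\mathbb E_0\psi(Z)$, then $\hat R_2\ge R_c^*$. These hypotheses are weaker than (CI).*

*(c) In general $\hat R_3/R_c^*$, and hence $\hat R_2/R_c^*$, can be arbitrarily small.*

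*Proof.* Part (a) follows from (8).

For (b), if $Q$ has marginals $p,q$, then

$$\mathbb D(Q\|f_0)-\mathbb D(Q\|f_1)=\mathbb E_p\phi+\mathbb E_q\psi.$$

Hence $E_0(f_1^1,f_1^2)=K_1$ and $E_1(f_0^1,f_0^2)=K_0$. Both exceed $R_c^*$, by strict convexity of $s\mapsto\log\sum f_0^{1-s}f_1^s$.

Now give the vertex $p$ the height $\mathbb E_p\phi$, and the vertex $q$ the height $-\mathbb E_q\psi$. At the $s$ that defines $R_c^*$, every $Q$ satisfies

$$(1-s)\mathbb D(Q\|f_0)+s\mathbb D(Q\|f_1)\ge R_c^*.$$

So if one of these two divergences is below $R_c^*$, it is strictly smaller than the other. Every arc of weight below $R_c^*$ therefore strictly increases the height. By the two assumed inequalities and $K_0,K_1>0$, no sink is higher than a source. Part (a) applies.

For (c), take

$$f_0=\tfrac18\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad f_1=\tfrac18\begin{pmatrix}1-\epsilon&3\\3&1+\epsilon\end{pmatrix}.$$

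As $\epsilon\to0$ the marginals merge, so $E_0(f_1^1,f_1^2)\to0$, while $R_c^*\to\log(2/\sqrt3)>0$. ∎

## V. Numerical Example

Let each observer independently receive a bit that equals $H$ with probability $0.9$. Then $C_i=-\log0.6$ and $K_h^i=0.8\log9$. For $|x|\le K_h^i$, $J_h^i(x)$ is the binary divergence of $\frac12+\frac{x}{2\log9}$ from $0.1$. Evaluating (6), and (10) below, gives the following approximate values.

| $R_3$ | $R_c^*=R_2$ | $R_2^*$ | $R_3^*$ |
|---|---|---|---|
| 0.943 | 1.022 | 1.758 | 3.516 |

The minimum in (6) occurs near $a=0.36$, and the minimizing path shows how revision fails. One observer is wrong throughout. The other stays near its threshold for about 64% of the time and then moves to the correct side. Its correct decision is too recent to persuade the first observer, while the first observer's long wrong run overturns it. The coordinator decides correctly on this path.

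## VI. Conclusion and Future Work

Under conditional independence we have found the rates of Algorithms 3 and 4 of [1]. With constant thresholds, revision always lowers the rate, and the result can fall short of the centralized rate by up to one fifth. With optimized thresholds, the revised decisions attain the largest rate that any consistent pair can have. To benefit from this, the observers must stop on the revised decisions only, since a rule that also accepts agreement of the first decisions is limited by $R_2^*$.

For dependent observations we have found the rate of Algorithm-4 and both optimal rates. The rate of Algorithm-3 with prescribed threshold rules remains open in that case. It would require a version of Lemma IV.1 conditioned on the other observer's data.

## References

[1] A. Raghavan and J. S. Baras, "Cooperative hypothesis testing by two observers with asymmetric information," arXiv:2003.11612.

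[2] P. F. Swaszek and P. Willett, "Parley as an approach to distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 31, 1995.

[3] M. Harel, E. Mossel, P. Strack and O. Tamuz, "Rational groupthink," *Quart. J. Econ.*, vol. 136, 2021; arXiv:1412.7172.

[4] O. Rospuskova, "Learning faster by watching others," arXiv:2612.04712.

[5] S. L. Liu, "Faster than autarky," arXiv:2612.00118.

[6] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[7] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[8] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[9] S. Watanabe, "Neyman–Pearson test for zero-rate multiterminal hypothesis testing," arXiv:1611.08175.

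[10] P. Escamilla, M. Wigger and A. Zaidi, "Distributed hypothesis testing: cooperation and concurrent detection," arXiv:1907.07977.

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[12] J. Azéma and M. Yor, "Étude d'une martingale remarquable," *Séminaire de Probabilités XXIII*, Springer, 1989.

[13] J. Edmonds and D. R. Fulkerson, "Bottleneck extrema," *J. Combin. Theory*, vol. 8, 1970.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

## VII. Appendix

### A. Standard Results

**Cramér transforms** [11, Sec. 2.2]. The function $\Lambda_h^i$ is the logarithmic moment generating function of $(-1)^h\ell_i$ under $f_h^i$. It is strictly convex, and it vanishes at $0$ and $1$ with slopes $-K_h^i$ and $K_{1-h}^i$. Also $\Lambda_1^i(s)=\Lambda_0^i(1-s)$. This has the following consequences.

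- $J_h^i$ is convex and nondecreasing. It vanishes for $x\le-K_h^i$ and equals the Cramér transform of $(-1)^h\ell_i$ for $x\ge-K_h^i$.
- On $[-K_h^i,K_{1-h}^i]$, the derivative of $J_h^i$ increases strictly from $0$ to $1$.
- $J_1^i(-x)=J_0^i(x)-x$ for $x\in[-K_0^i,K_1^i]$. In particular $J_h^i(K_{1-h}^i)=K_{1-h}^i$.

Cramér's theorem gives $\mathbb P_h((-1)^hL_n^i\ge nx+o(n))=e^{-nJ_h^i(x)+o(n)}$ for $-K_h^i<x<K_{1-h}^i$.

**Stein's bound and types** [11, Secs. 3.4 and 2.1]. If $Q^{\otimes n}(W_n)\to1$, then $\mathbb P_h(W_n)\ge e^{-n\mathbb D(Q\|f_h)-o(n)}$. Under $\mathbb P_h$, the joint type $Q$ of $n$ observations satisfies $\mathbb D(Q\|f_h)\ge r$ with probability at most $(n+1)^{|S_1||S_2|}e^{-nr}$.

**Mogulskii's theorem** [11, Sec. 5.1]. Consider a random walk in $\mathbb R^d$ whose i.i.d. increments are bounded and have Cramér transform $I$. Interpolate it linearly and rescale time and space by $n$. The resulting paths satisfy the large deviation principle in the supremum norm, with good rate function $\int_0^1I(\dot w)$ on absolutely continuous paths from $0$, and $\infty$ elsewhere.

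**Blowing-up lemma** [14]. Let $p$ be a distribution on a finite set, and suppose $p^{\otimes n}(U_n)\ge e^{-o(n)}$. Then for some $l_n=o(n)$ the Hamming $l_n$-neighborhood of $U_n$ has $p^{\otimes n}$-probability tending to $1$.

### B. Proof of Theorem IV.2

Let $w^{(n)}$ interpolate the values $w_i^{(n)}(k/n)=(L_k^i-kt_i)/n$. Let $\Gamma$ be the constraint set in (4). Both conditions in (3) are closed in $(x,a)$. So $g_i$ is upper semicontinuous and $\Gamma$ is closed.

*Upper bound on the probability.* Suppose that, along a subsequence, outcomes with $O_n^1=O_n^2=1$ have paths converging to $w$. Pass to a further subsequence on which $D_n^j$ is constant and $N_n^j/n\to a_j$, for both $j$.

At the start of its final run the walk is within a constant of its threshold, so $w_j(1-a_j)=0$. If $D_n^j=1$, then also $w_j\ge0$ on $[1-a_j,1]$. Lemma IV.1 and (3) give $\lim G_n^j/n\le t_j+g_j(w_j)$. By (1), $w\in\Gamma$.

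The paths $w^{(n)}$ are uniformly Lipschitz, so they lie in a compact set. Hence, for every $\epsilon>0$ and all large $n$, the event $O_n^1=O_n^2=1$ forces $w^{(n)}$ into the closed $\epsilon$-neighborhood of $\Gamma$. Apply Mogulskii's theorem and let $\epsilon\to0$. Since the rate function is good, the lower limit of the left side of (4) is at least $\min_\Gamma\mathcal I$.

*Making the constraints strict.* Put $\mu_i=\max\ell_i-t_i>0$ and $\mu=(\mu_1,\mu_2)$. Since $f_0>0$, we have $I(\mu)<\infty$. Every path of finite cost has $w_i(1)\le\mu_i$. By (2),

$$v_i<K_1^i-t_i+e_1^j<\mu_i+e_1^j .$$

In particular the straight path with velocity $\mu$ lies in $\Gamma$, so the minimum is finite.

For $0<\delta<1$ define three perturbations of $w$.

- $\mathsf M_\delta w(\theta)=(1-\delta)w(\theta)+\delta\theta\mu$.
- $\mathsf P_\delta w$ moves with velocity $\mu$ for time $\delta$, and then follows the increments of $w$ with time and space both scaled by $1-\delta$.
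- $\mathsf A_\delta w$ traverses the same two pieces in the opposite order.

Each has cost at most $(1-\delta)\mathcal I(w)+\delta I(\mu)$. Directly from (3),

$$\begin{aligned}
\Phi_i(\mathsf M_\delta w)&\ge\Phi_i(w)+\delta(\mu_i-w_i(1)),\\
\Phi_i(\mathsf P_\delta w)&\ge(1-\delta)\Phi_i(w)+\delta\mu_i,\\
\Phi_i(\mathsf A_\delta w)&\ge(1-\delta)\Phi_i(w)+\delta(\mu_i+e_1^j)\qquad\text{if }w_j(1)\ge0 .
\end{aligned}$$

Let $w\in\Gamma$ have finite cost. If both coordinates of $w(1)$ are nonnegative, then $\mathsf A_\delta w$ satisfies both constraints strictly.

Otherwise $w_j(1)<0$ for some $j$. Then $g_j(w_j)<0$, so $v_i\le\Phi_i(w)<\mu_i$. The path $\mathsf M_\delta w$ has $\Phi_j>v_j$ and $\Phi_i\ge v_i$. For small $\delta'$, the path $\mathsf P_{\delta'}\mathsf M_\delta w$ satisfies both constraints strictly.

Thus the infimum of the cost over strictly feasible paths equals $\min_\Gamma\mathcal I$.

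*Lower bound on the probability.* Let $w$ be strictly feasible with finite cost, and put $\tilde w=\mathsf M_\delta w$. Then $\tilde w_i(1)\ge w_i(1)$. Also $\tilde w_j(\theta)>0$ whenever $\theta>0$ and $w_j(\theta)\ge0$. Consider any sequence of outcomes whose paths converge to $\tilde w$ as $n\to\infty$, and let $a$ attain $g_j(w_j)$ in (3).

- If $w_j(1)\ge0$, then eventually $D_n^j=1$, and $\liminf N_n^j/n\ge a$.
- If $w_j(1)<0$ and $a<1$, then eventually $D_k^j=1$ at $k=\lceil n(1-a)\rceil$. So either $D_n^j=1$ or $N_n^j\le na$. The last inequality is trivial when $a=1$.

In each case Lemma IV.1 gives $\liminf G_n^j/n\ge t_j+g_j(w_j)$. By strict feasibility, $O_n^1=O_n^2=1$ eventually.

It follows that there is an open ball around $\tilde w$ such that, for all large $n$, every outcome with path in that ball has $O_n^1=O_n^2=1$. By Mogulskii's theorem, the upper limit of the left side of (4) is at most $\mathcal I(\tilde w)$. Letting $\delta\to0$ and minimizing over $w$ proves (4).

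*Three pieces.* Let $w$ be a minimizer, and let $a_j$ attain $g_j(w_j)$. Interpolate $w$ linearly at the times $0,1-a_1,1-a_2,1$. This preserves $w(1)$ and the conditions in (3) for $a_1,a_2$. By Jensen's inequality it does not increase the cost.

Neither this proof nor that of Lemma IV.1 depends on how ties at a threshold are broken. The statement for $\mathbb P_1$ therefore follows by exchanging the hypotheses. ∎

### C. Proof of Equation (5)

By (CI) and Cramér's theorem, admissible first decisions have rate $\min_h(e_h^1+e_h^2)$, and this rate is a limit. Hence $R_2=C_1+C_2\ge R_c^*$, and

$$R_2^*=\max_{t_i\in[-K_0^i,K_1^i]}\ \min\{J_0^1(t_1)+J_0^2(t_2),\ J_1^1(-t_1)+J_1^2(-t_2)\}. \tag{10}$$

On the line $t_1=-t_2=x$, both sums equal $J_0^1(x)+J_0^2(-x)$. This function is strictly convex near $0$, so it has no local maximum there. Thus $R_2^*>R_2$.

The first sum in (10) is at most $K_1^1+K_1^2=K_1$. Equality holds only at $t=(K_1^1,K_1^2)$, where the second sum vanishes. So $R_2^*<K_1$, and likewise $R_2^*<K_0$.

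For any consistent pair $X$ we have $\mathbb P_h(X_n^1=X_n^2=h)\to1$. Stein's bound shows that the rate of $X$ is at most $\min(K_0,K_1)$.

Under (CI), the statistic in (1) is a true log-likelihood ratio. Markov's inequality gives

$$\mathbb P_0(O_n^1=1)\le e^{-nu_1-b_1'},\qquad \mathbb P_1(O_n^2=0)\le e^{nu_2+b_2'} .$$

So the rate of $O$ is at least $\min(u_1,-u_2)$. As $t_2\uparrow K_1^2$ we have $e_0^2\to K_1^2$, and (2) allows $u_1\to K_1$. As $t_1\downarrow-K_0^1$ we have $e_1^1\to K_0^1$, and (2) allows $u_2\to-K_0$. These choices can be made together. Hence $R_3^*=\min(K_0,K_1)$. ∎

### D. Proof of Equation (6)

By symmetry it suffices to evaluate (4). With constant thresholds, $e_0^i=e_1^i=C_i$ and $v_i=0$. Under (CI), $I$ is the sum of the two marginal Cramér transforms.

Let $w\in\Gamma$. The coordinates of $w(1)$ cannot both be negative, since then $\Phi_i(w)<0$. If both are nonnegative, Jensen's inequality gives

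$$\mathcal I(w)\ge C_1+C_2=\lim_{a\downarrow0}F_0^i(a).$$

Suppose instead that $w_i(1)\ge0>w_j(1)$. Write $g_j(w_j)=-aC_j$, with $0<a\le1$. Then $w_j(1-a)=0$. The constraints give $w_i(1)\ge aC_j$ and $w_j(1)\ge-g_i(w_i)\ge-C_i$. Apply Jensen's inequality to $w_i$ on $[0,1]$, and to $w_j$ on $[0,1-a]$ and on $[1-a,1]$. This gives $\mathcal I(w)\ge F_0^i(a)$.

Conversely, fix $i$ and $a$. Let $w_i(\theta)=aC_j\theta$. Let $w_j$ vanish on $[0,1-a]$ and then have slope $-\min(C_i/a,K_0^j)$. Then $g_i(w_i)=C_i$ and $g_j(w_j)=-aC_j$, so $w\in\Gamma$. Its cost is $F_0^i(a)$. This proves (6).

For small $a$, the last term of $F_h^i(a)$ vanishes. The right derivative of $F_h^i$ at $0$ is therefore $C_j\big((J_h^i)'(0)-1\big)<0$. Hence $R_3<C_1+C_2=R_2$. ∎

### E. Proof of Equation (7)

*Lower bound.* Fix $h$, $i$ and $a$. Choose $s\in[0,1]$ such that $R_c^*=\gamma_1+\gamma_2$, where $\gamma_k=-\Lambda_h^k(s)\le C_k$. By definition, $J_h^k(x)\ge sx+\gamma_k$. The last term of $F_h^i(a)$ is nonnegative, so we may first multiply it by $1-s$. We obtain

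$$\begin{aligned}
F_h^i(a)&\ge\gamma_i+saC_j+(1-a)C_j+(1-s)(a\gamma_j-sC_i)\\
&\ge\gamma_i+\gamma_j-s(1-s)C_i\\
&\ge R_c^*-\tfrac14C_i .
\end{aligned}$$

Also $F_h^i(a)\ge J_h^i(0)=C_i$. Hence $R_c^*\le\frac54F_h^i(a)$, and the lower bound follows from (6).

*Upper bound.* Label the observers so that $C_2\le C_1$. Let $s\in(0,1)$ minimize $\Lambda_0^1+\Lambda_0^2$, and put

$$x=(\Lambda_0^1)'(s)=-(\Lambda_0^2)'(s).$$

Exchanging the hypotheses changes the sign of $x$, so we may assume $x\ge0$. Put $A=J_0^1(x)$ and $B=J_0^2(-x)$. Both suprema are attained at $s$, so $R_c^*=A+B$. Appendix A gives

$$A\ge\max(C_1,x),\qquad B\ge\max(0,C_2-x).$$

If $ax\le C_1$, then $J_0^2(-C_1/a)\le B$, and so

$$R_3-R_c^*\le F_0^1(a)-R_c^*\le\big[J_0^1(aC_2)-A\big]+(1-a)(C_2-B). \tag{11}$$

There are four cases.

1. If $x=0$, then $R_c^*=C_1+C_2>R_3$.

2. If $0<x\le C_2$, take $a=x/C_2$. The right side of (11) is at most $a(1-a)C_2$, while $R_c^*\ge C_1+C_2-x\ge(2-a)C_2$. Hence
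$$\frac{R_3-R_c^*}{R_c^*}\le\frac{a(1-a)}{2-a}=3-(2-a)-\frac2{2-a}\le3-2\sqrt2 .$$

3. If $C_2<x\le C_1$, take $a=1$. Then (11) gives $R_3\le R_c^*$.

4. If $x>C_1$, take $a=C_1/x$. Then $aC_2\le a^2x$, and convexity gives
$$J_0^1(aC_2)-A\le-(1-a^2)(A-C_1)\le-(1-a^2)(1-a)x .$$
The second term in (11) is at most $(1-a)ax$. The total is at most $(2a-1-a^3)x$. On $[0,1]$ this polynomial has maximum $\frac43\sqrt{2/3}-1<0.09<3-2\sqrt2$, and $x\le R_c^*$.

In every case $R_3\le(4-2\sqrt2)R_c^*$. ∎

### F. Sharpness of the Constants in Equation (7)

*The constant $4/5$.* Fix $k\ge6$, let $\epsilon\to0$, and write $\lambda=\log(1/\epsilon)$. Take

$$f_0^1=(1-\epsilon^4-\epsilon^6,\ \epsilon^4,\ \epsilon^6),\qquad f_1^1=(\epsilon^k,\ \epsilon^2,\ 1-\epsilon^2-\epsilon^k),$$

$$f_0^2=(1-\epsilon^4,\ \epsilon^4),\qquad f_1^2=(\epsilon^4,\ 1-\epsilon^4).$$

Uniformly for $s\in[0,1]$,

$$-\Lambda_0^1(s)=\lambda\min(ks,\,4-2s,\,6-6s)+O(1),\qquad-\Lambda_0^2(s)=4\lambda\min(s,1-s)+O(1).$$

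Taking $s=1/2$ gives $R_c^*\ge5\lambda-O(1)$. Also $C_1=\frac{4k}{k+2}\lambda+O(1)$. For small $\epsilon$ we have $C_2=-\log(2\epsilon^2\sqrt{1-\epsilon^4})\le2\lambda$ and $K_0^2\le4\lambda$.

The middle letter gives $\Lambda_0^1(s)\ge(2s-4)\lambda$ for all $s$. So $J_0^1(C_2)\le J_0^1(2\lambda)\le4\lambda$. Since $J_0^2(-4\lambda)=0$ and $J_0^2(0)\le2\lambda$, convexity gives

$$J_0^2(-C_1)\le2\lambda-\frac{C_1}{2}=\frac{4\lambda}{k+2}+O(1).$$

Using $R_3\le F_0^1(1)$, we get

$$\limsup_{\epsilon\to0}\frac{R_3}{R_c^*}\le\frac45\Big(1+\frac1{k+2}\Big).$$

Now let $k\to\infty$.

*The constant $4-2\sqrt2$.* Put $\xi=2-\sqrt2$ and let $\eta\to0$. Take

$$f_0^1=(1-e^{-1}-\eta,\ e^{-1},\ \eta),\qquad f_1^1=(\eta,\ e^{\xi-1},\ 1-e^{\xi-1}-\eta),\qquad f_h^2=f_{1-h}^1 .$$

Then $-\Lambda_0^1(s)\le1-\xi s$ on $[0,1]$, with convergence to this bound at each $s\in(0,1)$. Also $\Lambda_0^2(s)=\Lambda_0^1(1-s)$. Hence $C_1=C_2\to1$ and $R_c^*\le2-\xi$. By symmetry $F_1^i=F_0^j$, so only $h=0$ needs to be considered.

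For any $s,s'\in(0,1)$,

$$F_0^i(a)\ge saC_j-\Lambda_0^i(s)+(1-a)C_j-s'C_i-a\Lambda_0^j(s').$$

The right side converges uniformly in $a$ as $\eta\to0$. Let $s'\le1/2$.

- For $i=1$ and $s=\xi$, the limit is $2-\xi^2-s'+a\xi s'\ge2-\xi^2-s'$.
- For $i=2$ and $s=1-s'$, the limit is $2-(1+\xi)s'+a(1-(1+\xi)s')\ge2-2s'$.

Letting $s'\to0$ gives $\liminf_{\eta\to0} R_3\ge2-\xi^2$. Therefore

$$\liminf_{\eta\to0}\frac{R_3}{R_c^*}\ge\frac{2-\xi^2}{2-\xi}=4-2\sqrt2 .\qquad\blacksquare$$

### G. Proof of Equations (8) and (9)

The functions $E_h$ are uniformly continuous in total variation. Indeed, let $Q$ have marginals $p,q$. Passing each coordinate through a maximal coupling produces a law with marginals $p',q'$ whose distance from $Q$ is at most $\|p-p'\|+\|q-q'\|$. Moreover $\mathbb D(\cdot\|f_h)$ is uniformly continuous.

The next lemma is the converse argument of [7]. We include its proof.

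**Lemma VII.1.** *If $p^{\otimes n}(U_n)\ge e^{-o(n)}$ and $q^{\otimes n}(V_n)\ge e^{-o(n)}$ along a sequence of $n$, then along that sequence*

$$\mathbb P_h(U_n\times V_n)\ge e^{-nE_h(p,q)-o(n)}.$$

*Proof.* By the blowing-up lemma, the sets have Hamming neighborhoods $U_n',V_n'$ of radius $l_n=o(n)$ whose probabilities tend to $1$. If $Q$ attains $E_h(p,q)$, then $Q^{\otimes n}(U_n'\times V_n')\to1$. Stein's bound gives $\mathbb P_h(U_n'\times V_n')\ge e^{-nE_h(p,q)-o(n)}$.

Each point of $U_n'\times V_n'$ differs in at most $2l_n$ positions from a point of $U_n\times V_n$. Every point has $e^{o(n)}$ such neighbors, and their probabilities differ from its own by a factor at most $(\min f_h)^{-2l_n}$. Hence $\mathbb P_h(U_n'\times V_n')\le e^{o(n)}\mathbb P_h(U_n\times V_n)$. ∎

*Upper bound in (8).* Fix consistent first decisions and a chain. At time $n$, mark a vertex $p$ if $p^{\otimes n}(D_n^1=1)\ge1/2$, and mark a vertex $q$ if $q^{\otimes n}(D_n^2=0)\ge1/2$. For large $n$ the sources are marked and the sinks are not. So some arc of the chain leads from a marked vertex to an unmarked one. Pass to a subsequence on which this is always the same arc.

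If the arc is $p\to q$, apply Lemma VII.1 with $h=0$ to the sets $\{D_n^1=1\}$ and $\{D_n^2=1\}$. If it is $q\to p$, apply the lemma with $h=1$ to $\{D_n^1=0\}$ and $\{D_n^2=0\}$. In both cases the rate is at most the weight of the arc.

*Lower bound in (8).* Let $r$ be smaller than the right side of (8). Choose $\delta>0$ so small that the $\delta$-balls around the sources are disjoint from those around the sinks. Mark every vertex that can be reached from the ball of a source by zero or more arcs of weight at most $r$.

If $\delta$ is small enough, no vertex in the ball of a sink is marked. Otherwise we could move the two ends of such a walk to the centers of their balls. By uniform continuity this would give a chain whose largest weight is below the infimum in (8).

Let $D_n^1=1$ exactly when the type of $Y_1,\dots,Y_n$ is marked. Let $D_n^2=0$ exactly when the type of $Z_1,\dots,Z_n$ is marked. These decisions are consistent by the law of large numbers.

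Let $p,q$ be the two types. If both decisions are $1$, then $p$ is marked and $q$ is not, so $E_0(p,q)>r$. If both are $0$, then $q$ is marked and $p$ is not, so $E_1(p,q)>r$. The bound on types shows that the rate is at least $r$.

*Upper bound in (9).* Let $D$ and $O$ be consistent. Under $\mathbb P_1$, the expected number of zeros in the two histories up to time $n$ is $o(n)$. By Markov's inequality there is a sequence $l_n=o(n)$ such that, with $\mathbb P_1$-probability tending to $1$, the histories contain at most $l_n$ zeros and $O_n^1=O_n^2=1$.

There are $e^{o(n)}$ such pairs of histories. So for one of them, the event that this pair occurs and $O_n^1=O_n^2=1$ has $\mathbb P_1$-probability at least $e^{-o(n)}$. Once both histories are fixed, each remaining condition involves the data of only one observer. The event is therefore a rectangle $U_n\times V_n$. Lemma VII.1 with $(p,q)=(f_1^1,f_1^2)$ gives

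$$\mathbb P_0(O_n^1=O_n^2=1)\ge e^{-nE_0(f_1^1,f_1^2)-o(n)} .$$

Exchanging the hypotheses gives the other term of (9).

*Lower bound in (9).* We run the test of [6] in both directions. Let $r>0$ be smaller than the right side of (9), and let $\delta$ be small. Let $D_n^2=1$ exactly when the type of Observer 2 is within $\delta$ of $f_1^2$. Let $D_n^1=0$ exactly when the type of Observer 1 is within $\delta$ of $f_0^1$. These decisions are consistent.

Let $W_n$ be the event that $D_n^2=1$ and the type of Observer 1 is within $\delta$ of $f_1^1$. It is determined by the information of Observer 1, and $\mathbb P_1(W_n)\to1$. For small $\delta$, continuity of $E_0$ and the bound on types give $e^{nr}\mathbb P_0(W_n)\to0$.

Let $O_n^1=1$ exactly when the likelihood ratio of $(Y_k,D_k^2)_{k\le n}$ is at least $e^{nr}$. Then

$$\mathbb P_0(O_n^1=1)\le e^{-nr},\qquad \mathbb P_1(O_n^1=0)\le\mathbb P_1(W_n^c)+e^{nr}\mathbb P_0(W_n)\to0 .$$

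Symmetrically, let $O_n^2=0$ exactly when the likelihood ratio of $(Z_k,D_k^1)_{k\le n}$ is below $e^{-nr}$. Then $\mathbb P_1(O_n^2=0)\le e^{-nr}$ and $\mathbb P_0(O_n^2=1)\to0$. The pair $O$ is consistent and $\rho_n(O)\le e^{-nr}$. This proves (9). ∎
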